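# A Universal Growth-Optimal Portfolio for Multi-batch Reinforcement Learning with Finitely Many Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-batch Reinforcement Learning (RL), in which the subjects served in one batch recruit those of the next, when each subject carries a hidden state. This state governs the subject's response and, together with the policy it receives, the states of its recruits. A policy may therefore cause harm that is both invisible and irreversible. We assume finitely many hidden states, policies and trajectories. The algorithm sees who recruited whom, and may give different policies to different subjects.

We construct a single algorithm that knows neither the dynamics nor the number of hidden states. For time-invariant dynamics, let $\Lambda$ be the best growth ratio of the expected crowd when the dynamics are known. If $\Lambda>1$, our algorithm stays within a polynomial factor, in the number of batches, of the best expected crowd. Its failure probability is exponentially small in the number of initial subjects from which $\Lambda$ is attainable. No mixing, identifiability or safe baseline is assumed. If $\Lambda\le1$ and every subject may fail to recruit, all algorithms lose their crowd. The same algorithm attains the optimal growth ratio, almost surely on survival, under unobserved stationary ergodic global factors. This last result requires a ratio above 1, aperiodically communicating states, and probabilities bounded below on a fixed support. The constants depend on the environment, and the algorithm is not computationally efficient.

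**Keywords:** Multi-Batch Reinforcement Learning, Partial Observability, Branching Processes, Policy Portfolios

## 1 Introduction

In *online* RL, an agent lives through one history, and its first action may lead into a trap. No algorithm can then be asymptotically optimal in all finite environments. Guarantees under partial observability accordingly rely on the ability to recover from mistakes [16], on ergodicity and rank conditions [2], or on resets and revealing observations [14].

In the *multi-batch* setting of Laroche and Tachet des Combes [12], a service interacts with a crowd whose size depends on past experience. They show that, outside a degenerate case, the crowd either depletes or grows geometrically. They identify survival and growth as the main objectives of a profitable service, and they recommend a portfolio of policies. Their analysis assumes identically distributed subjects and convergent policies, and does not provide a growth-optimal algorithm. They also list three features of real crowds that it leaves out: subjects differ, they are affected by their earlier experience, and they respond to global factors. We ask whether the best growth can still be learnt when these features are hidden.

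The closest learning result concerns bandits with identically distributed subjects and a capped crowd [11]. Branching decision processes with observed types have been studied for planning [15] and for learning [5]. Hashimoto et al. [6] study the retention of latent groups under repeated training. Mixing over strategies is the principle of universal search [13] and of universal investment [1, 3], where capital is divisible and all returns are observed. Its biological counterpart is diversification in a random environment of given law [4, 10]. We borrow this principle, but our crowd is finite, its members cannot be reset, and their states are never revealed.

This article establishes three results for finite models with observed recruitment:

- For time-invariant dynamics that allow geometric growth, one algorithm has regret $O(\log B)$ in log-crowd after $B$ batches, with high probability from a large initial crowd. The comparison is with all algorithms that know the dynamics (Theorem 1).
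- The same algorithm is growth-optimal on survival under hidden ergodic global factors, when geometric growth is possible and communication and support conditions hold (Theorem 2).
- The portfolio cannot be dispensed with. With one policy per batch, a crowd may be able to survive and yet be unable to grow geometrically (Proposition 5).

## 2 Multi-Batch Process with Hidden States

Let $\Pi$ be the set of policies and $\mathcal T$ the set of trajectories. A trajectory $\tau$ records the number $g(\tau)\le G$ of subjects recruited for the next batch, where $G\ge2$. A returning subject counts as one of its own recruits. The hidden states are $1,\dots,k$. A *kernel* $\theta$ assigns to each state $i$ and policy $\pi$ a distribution over *outcomes* $(\tau,j_1,\dots,j_{g(\tau)})$, which consist of a trajectory and the states of the recruits.

> **Process 1: Multi-batch process with hidden states**
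>
> **Input:** an algorithm $\alpha$, an initial crowd of $\kappa_0$ subjects with fixed hidden states, and unknown kernels $\theta_0,\theta_1,\dots$
>
> **for** each batch $\beta=0,1,\dots$ **do**
>
> **Step 1:** $\alpha$ assigns a policy to each of the $\kappa_\beta$ subjects, using its past observations and its own randomness.
>
> **Step 2:** each subject independently draws an outcome from $\theta_\beta$, given its state and its policy.
>
> **Step 3:** $\alpha$ observes each subject's trajectory and ordered list of recruits, but no state. The recruits form the next crowd.
>
> **end for**

The objective $\mathcal J_B$ is the total performance of the trajectories of batches $0,\dots,B$. As in [12], a nonnegative $\mathcal J_B$ has utility $\log(1+\mathcal J_B)$.

**Remark 1.** *Three comments on Process 1 are in order.*

*(i) For $k=1$ and a constant kernel, the subjects are identically distributed, as in [12]. Stochastic policies are obtained by randomizing Step 1.*

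*(ii) Statements about every algorithm include those designed with knowledge of the initial states and of the law of the kernels.*

*(iii) The problem does not reduce to controlling one line of descent. Suppose that a subject recruits two others who share a fresh hidden bit. The first displays the bit and leaves. The second returns, and then recruits on average $3/2$ subjects of the original kind if its policy matches the bit, and none otherwise. Growth requires using the trajectory of one relative to serve another.*

## 3 Analysis

**Assumption 1.** *The sets $\Pi$ and $\mathcal T$ are finite and known, as is the map $g$. The number $k$ is finite and unknown.*

Assumption 1 is in force unless stated otherwise. Until Assumption 3, the kernel is a constant $\theta$. The next assumption excludes crowds that persist without any risk, and is used only where it is named.

**Assumption 2.** *For every state and policy, recruiting nobody has positive probability.*

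A *plan* of depth $L$ is an algorithm that serves the family of one founder for $L$ batches, using the observations of that family only. There are finitely many deterministic plans of each depth, and every plan is a mixture of them. *Uniform play* is the plan that gives each subject an independent uniform policy.

Let $Z_t$ be the size of generation $t$ of the family, and $Z_t^K$ the number of its members with state in $K$. For a founder of state $i$, define

$$U_t(i)=\max_\sigma\mathbb E_i^\sigma Z_t,\qquad U_t^K(i)=\max_\sigma\mathbb E_i^\sigma Z_t^K,\qquad \Lambda_i=\limsup_{t\to\infty}U_t(i)^{1/t}.$$

Draw an edge $i\to j$ if some policy lets state $i$ recruit state $j$ with positive probability. A *class* is a strongly connected component of this graph. Every state is reachable from itself, and $0^0=1$.

**Proposition 1.** *There are $C\ge1$ and numbers $\lambda_K\in[0,G]$ such that, for every class $K$, every $i\in K$ and every $t\ge0$,*

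$$C^{-1}\lambda_K^t\le U_t^K(i)\le C\lambda_K^t,\qquad U_t(i)\le C(t+1)^{k-1}\max(1,\Lambda_i)^t. \tag{1}$$

*Moreover, $\Lambda_i$ is the largest $\lambda_{K'}$ over the classes $K'$ reachable from $i$.*

Proposition 1 adapts to controlled families the classical growth bounds for the joint spectral radius [7].

Let $\Lambda$ be the largest $\Lambda_i$ in the initial crowd. Let $\Lambda_\infty\le\Lambda$ be the largest $\Lambda_i$ among the states that occur in infinitely many batches, or 0 if there is none.

**Proposition 2.** *There is a constant $C$, depending only on $\theta$, such that under every algorithm:*

*(i) $\mathbb E\kappa_\beta\le C\kappa_0(\beta+1)^{k-1}\max(1,\Lambda)^\beta$.*

*(ii) Almost surely, $\kappa_\beta\le\beta^{k+1}\max(1,\Lambda_\infty)^\beta$ for all large $\beta$.*

*(iii) Under Assumption 2, almost surely, the crowd vanishes or $\Lambda_\infty>1$.*

Proposition 2 sets the benchmark. Our algorithm approaches it with two constructions, each depending on a guess $\hat k$ of the number of states.

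The first is the *blind restart*. For a plan $\sigma$ of depth at least $t$, where $t\ge\hat k$, the plan $\sigma[t]$ draws $d$ uniformly in $\{0,\dots,\hat k-1\}$ and plays uniformly for $d$ batches. It then runs a separate copy of $\sigma$ from each member of generation $d$, for $t-d$ batches.

The second is a list $\mathcal S_L$ of *candidates*. Put $Q=|\mathcal T|\hat k^GG^{2L}$. For each kernel on $\hat k$ states whose probabilities are multiples of $1/Q$, and each founder state, the list contains one deterministic plan maximizing the expectation of $Z_L$.

**Proposition 3.** *If $\hat k=k$, there is a constant $D$ such that $|\mathcal S_L|\le e^{DL}$ for all $L\ge1$. For each state $i$, some $\sigma\in\mathcal S_L$ satisfies $\mathbb E_i^\sigma Z_L\ge U_L(i)-1$ under the true kernel.*

A crowd of size $N$ can therefore test all candidates up to a depth proportional to $\log N$. Process 2 uses this without estimating the kernel.

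> **Process 2: The universal portfolio $\alpha^\star$**
>
> **Trials.** Each initial or released subject founds a *trial*. The trial draws a recipe from a fixed distribution that gives positive mass to each of the countably many recipes below. A recipe is a warm-up followed by either repetition or testing.
>
> **Blocks.** A *block* is one plan run on the family of one subject. After batch $\beta$, each block served in that batch is independently interrupted with probability $1/(\beta+2)$, in which case its new recruits are released. In a *round* of a plan, each member of the trial's cohort starts a block with that plan. The last generations of the uninterrupted blocks form the new cohort.
>
> **Warm-up** (integers $w,N_0\ge1$). Run one block of uniform play of depth $w$. If it ends uninterrupted with at least $N_0$ members, choose $N_0$ of them uniformly as the cohort. Release everyone else.
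>
> **Repetition** (a plan $\sigma$ with rational mixture weights). Run rounds of $\sigma$ forever.
>
> **Testing** (integers $\hat k,r\ge1$, $R\ge4$, $L_0\ge2(r+\hat k)$, and a deterministic plan $\sigma_0$ of depth $L_0$). In epoch $s=0,1,\dots$, with $L=2^sL_0$:
>
> 1. Each cohort member independently leaves the cohort with probability $1/2$, and starts a block with a uniformly chosen candidate from $\mathcal S_{2L}$. The score of a candidate is the total size of the last generations of its uninterrupted blocks. These subjects are then released.
> 2. Meanwhile, the remaining cohort runs $R$ rounds of $\sigma_s[L-r]$.
> 3. A candidate with the highest score becomes $\sigma_{s+1}$.

Each test finishes within its epoch, because $R(L-r)\ge2L$.

**Proposition 4.** *There are $q,c,C>0$, depending only on $\theta$, with the following property. Suppose that a subject of state $i$, with $\Lambda_i>1$, founds a trial at any batch. With conditional probability at least $q$, the trial holds at least $c(t+1)^{-C}\Lambda_i^t$ subjects $t$ batches later, for all $t\ge0$.*

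Proposition 4 is the main technical step. Its difficulty is that a test only counts subjects, so the winner may have produced many subjects with poor prospects. We show that omitting a fixed number $r$ of its final batches always repairs this, up to a constant factor.

We state the conclusions in terms of the two modes of [12].

**Definition 1.** *The process is in crowd depletion mode ($\mathcal{CDM}$) if $\kappa_\beta=0$ for some $\beta$. It is in geometric crowd mode ($\mathcal{GCM}$) with ratio $\lambda>1$ if $\kappa_\beta^{1/\beta}\to\lambda$.*

**Theorem 1.** *Let $\theta$ be any constant kernel, and let $n$ be the number of initial subjects with $\Lambda_i=\Lambda$. There are $c,C>0$, depending only on $\theta$, such that:*

*(i) If $\Lambda\le1$ and Assumption 2 holds, every algorithm almost surely enters $\mathcal{CDM}$.*

*(ii) If $\Lambda>1$, every algorithm satisfies $\mathbb E\kappa_\beta\le C\kappa_0(\beta+1)^{k-1}\Lambda^\beta$. With probability at least $1-e^{-cn}$, the algorithm $\alpha^\star$ achieves*

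$$\kappa_\beta\ge c\,n\,(\beta+1)^{-C}\Lambda^\beta\qquad\text{for all }\beta\ge0. \tag{2}$$

*(iii) Under Assumption 2, almost surely, $\alpha^\star$ enters either $\mathcal{CDM}$ or $\mathcal{GCM}$ with ratio $\Lambda_\infty$. In the second case, $\log\kappa_\beta=\beta\log\Lambda_\infty+O(\log\beta)$.*

Part (iii) does not require the policies to converge. When all states communicate, it says that almost every surviving run has the optimal ratio $\Lambda$.

**Corollary 1.** *Suppose that $\Lambda>1$ and that all performances lie in $[\rho_0,1]$, with $\rho_0>0$. With probability at least $1-e^{-cn}$, the algorithm $\alpha^\star$ satisfies, for all $B\ge2$,*

$$\log(1+\mathcal J_B)\ \ge\ \sup_\alpha\mathbb E^\alpha\log(1+\mathcal J_B)-C'\log B-\log(\kappa_0/n),$$

*where $C'$ depends only on $\theta$ and $\rho_0$.*

We now let global factors change the kernel for the whole crowd at once. Such fluctuations do not average out in a large crowd.

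**Assumption 3.** *The sequence $\omega=(\theta_\beta)_{\beta\ge0}$ is unobserved and satisfies:*

*(i) It is stationary, ergodic, and independent of the random draws of the algorithm and of the subjects.*

*(ii) All kernels have the same support, on which their probabilities are at least a fixed positive constant.*

*(iii) For some $d\ge1$, every state leads to every state by a path of exactly $d$ edges.*

Let $\Gamma$ be the supremum of the numbers $\lambda$ such that some algorithm, from some finite initial crowd, achieves $\limsup_\beta\kappa_\beta^{1/\beta}\ge\lambda$ with positive probability.

**Theorem 2.** *Under Assumption 3, if $\Gamma>1$, then $\alpha^\star$ almost surely enters either $\mathcal{CDM}$ or $\mathcal{GCM}$ with ratio $\Gamma$. The probability of $\mathcal{GCM}$ is positive for every nonempty initial crowd, and tends to 1 as $\kappa_0\to\infty$.*

Thus any geometric growth that an informed algorithm achieves along a subsequence, with any positive probability, is achieved by $\alpha^\star$ as a limit on almost every surviving run.

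**Proposition 5.** *(i) There is a two-state kernel satisfying Assumption 2, with $\Lambda=2$, on which every algorithm that uses one possibly stochastic policy per batch has $\mathbb E\kappa_\beta=O(\beta^2)$. One such algorithm nevertheless survives with positive probability from a large initial crowd.*

*(ii) For every algorithm, $k$ and $\kappa_0$, there is a $k$-state instance with $\Lambda=2$ and $n=\kappa_0$ on which it survives with probability at most $\kappa_0|\Pi|^{1-k}$.*

*(iii) If countably many hidden states are allowed, every algorithm almost surely enters $\mathcal{CDM}$ on some instance with three policies and $\Lambda=2$.*

The portfolio and the finiteness of the state space are therefore both needed, and the initial crowd must sometimes be exponential in $k$.

## 4 Concluding recommendations

A portfolio allows a service to learn in environments where a single agent cannot, because an irreversible mistake costs only the cohort on which it was made. The analysis suggests three rules. Record who recruited whom, and keep recruits in their recruiter's experiment. Test plans that span several batches, with a duration proportional to the logarithm of the cohort size. Omit the last batches of a winning plan when deploying it, since they may trade future growth for a higher score.

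These results establish what can be learnt, and leave its practical cost open. Our constants are very large, and computing the candidates is expensive. We have not proved that the $O(\log B)$ regret is optimal. Corollary 1 is a high-probability statement for positive performances, and does not address the trade-off between growth and signed profits.

## Appendix: Proofs

Conditioning on the past always includes the hidden states of the current subjects. Fix $p\in(0,1]$ such that, for every edge $i\to j$, a subject of state $i$ under uniform play recruits state $j$ with probability at least $p$.

We use Lévy's zero-one law in the following form: an event holds almost surely on the set where its conditional probability given the past does not tend to zero.

### A.1 Two lemmas on families

**Lemma 1.** *Under any algorithm, and conditionally on the past, a subject of state $i$ has on average at most $U_t^K(i)$ descendants with state in $K$ after $t$ batches, for any set $K$ of states.*

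*Proof.* Generate the outcome of each potential subject from its own independent random variable. Condition further on the algorithm's seed and on the variables of all subjects outside the family. Everything outside the family is then a function of the family's past observations. The algorithm thus acts on the family as a deterministic plan. ∎

**Lemma 2.** *Let $K$ be a class, $i,j\in K$, $t\ge\hat k=k$, and $a=(p/G)^k/k$. Every plan $\sigma$ of depth at least $t$ satisfies*

$$\mathbb E_j^{\sigma[t]}Z_t^K\ge a\,\mathbb E_i^\sigma Z_t^K.$$

*Proof.* Take a path from $j$ to $i$ of length $d<k$. The restart draws this $d$ with probability $1/k$. Generation $d$ then contains state $i$ with probability at least $p^d$. The left side is therefore at least $k^{-1}p^d\,\mathbb E_i^\sigma Z_{t-d}^K$. A line that leaves $K$ never returns, so $Z_t^K\le G^dZ_{t-d}^K$. ∎

### A.2 Proof of Proposition 1

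If $K$ contains no edge, take $\lambda_K=0$. Otherwise each state of $K$ has an edge into $K$, so $p^t\le U_t^K(i)\le G^t$ for $i\in K$.

Put $u_t=\max_{i\in K}U_t^K(i)$. Lemma 1 gives $u_{s+t}\le u_su_t$. By Fekete's lemma, $u_t^{1/t}$ converges to some $\lambda_K\in[p,G]$, and $u_t\ge\lambda_K^t$.

For $t\ge k$, Lemma 2 provides a single plan with $\mathbb E_jZ_t^K\ge au_t$ for all $j\in K$. Restarting this plan from every descendant every $t$ batches gives $u_{mt}\ge(au_t)^m$. Letting $m\to\infty$ yields $au_t\le\lambda_K^t$. Hence

$$a\lambda_K^t\le U_t^K(j)\le a^{-1}\lambda_K^t\qquad(j\in K,\ t\ge k).$$

Enlarging the constant covers $t<k$.

Let $K^+$ be the set of states outside $K$ that are reachable from $K$. For $i\in K$ and a plan $\sigma$, write $z_t=\mathbb E_i^\sigma Z_t^K$. Classify the members of generation $L$ according to the first subject of their line outside $K$, if any. Lemma 1 gives

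$$\mathbb E_i^\sigma Z_L\le z_L+G\sum_{t<L}z_t\max_{j\in K^+}U_{L-t-1}(j), \tag{3}$$

where an empty maximum is zero.

Let $\lambda$ be the largest rate of a class reachable from $i$, and let $\mu\ge\lambda$ be positive. Induction on the largest number $h\le k$ of classes along a path from $i$, using (3), gives $U_L(i)=O((L+1)^{h-1}\mu^L)$. Thus $\Lambda_i\le\lambda$.

Conversely, if a path of length $d$ leads from $i$ to a state $j$ of a class $K'$, then

$$U_L(i)\ge U_L^{K'}(i)\ge p^d\,U_{L-d}^{K'}(j)\qquad(L\ge d). \tag{4}$$

So $\Lambda_i=\lambda$. Taking $\mu=\max(1,\Lambda_i)$ completes the proof. ∎

### A.3 Proof of Proposition 2

Part (i) follows from Lemma 1 and (1).

For (ii), fix a batch $\beta_0$ and one of the finitely many possible values $\mu$ of $\max(1,\Lambda_\infty)$. Consider the event that all states at batch $\beta_0$ have $\Lambda_i\le\mu$. On it, Lemma 1, (1) and Markov's inequality bound the conditional probability of $\kappa_\beta>\beta^{k+1}\mu^\beta$ by $O(\beta^{-2})$. Apply the Borel–Cantelli lemma, and take the countable union over $\beta_0$ and $\mu$.

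For (iii), fix a class $K$ with $\lambda_K\le1$ and a batch $\beta_0$. Consider the event that batch $\beta_0$ contains no state outside $K$ from which $K$ is reachable. On it, the number of subjects in $K$ at later batches has bounded conditional expectation. By Fatou's lemma, this number almost surely has a finite lower limit.

By Assumption 2, there is $\varepsilon>0$ such that, whenever this number is at most $m$, the class disappears for good with conditional probability at least $\varepsilon^m$. By Lévy's law, it disappears almost surely on the event considered.

On survival, some class $K$ occurs infinitely often while every other class leading to it occurs finitely often. By the above, almost surely $\lambda_K>1$, and so $\Lambda_\infty>1$. ∎

### A.4 Proof of Proposition 3

Each state-policy pair has at most $m=|\mathcal T|k^G$ outcomes. Hence $|\mathcal S_L|\le k(Q+1)^{k|\Pi|m}\le e^{DL}$ for a suitable $D$.

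Round each outcome distribution of $\theta$ to a distribution with probabilities that are multiples of $1/Q$, changing each by at most $1/Q$. The total variation error is at most $m/(2Q)=G^{-2L}/2$.

A plan of depth $L$ serves at most $G^L$ subjects. Its runs under the two kernels can thus be coupled to agree with probability at least $1-G^{-L}/2$. Since $Z_L\le G^L$, its two expected values differ by at most $1/2$. An optimal plan for the rounded kernel therefore loses at most 1 under $\theta$. ∎

### A.5 Proof of Proposition 4

Fix a founder state $i_0$ with $\lambda=\Lambda_{i_0}>1$. There are finitely many such states, so it suffices to find constants for this one. We exhibit one testing recipe, with $\hat k=k$, that succeeds with positive probability.

**Step 1: the target class.** Among the classes of rate $\lambda$ reachable from $i_0$, choose a class $K$ from which no other is reachable. Every $j\in K^+$ then has $\Lambda_j<\lambda$. Choose $\mu\in(1,\lambda)$ and $C\ge1$ so that (1) holds and

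$$U_t(j)\le C\mu^t\qquad(j\in K^+,\ t\ge0).$$

For $i\in K$ and any plan, (3) and the bound $z_t\le C\lambda^t$ give

$$\mathbb E_i^\sigma Z_L\le CG\sum_{t=0}^Lz_t\mu^{L-t}\le C_1\lambda^L,\qquad C_1=\frac{C^2G}{1-\mu/\lambda}. \tag{5}$$

**Step 2: shortening a plan.** Put $b=1/(2kC)$. Call a plan $\sigma$ of depth $L$ *good* if $\mathbb E_i^\sigma Z_L\ge b\lambda^L$ for some $i\in K$. Choose $r\ge1$ such that $C_1(\mu/\lambda)^r\le b/2$, and put

$$b_1=\frac{ab}{2C^2(r+1)G^{r+1}}\le1.$$

We claim that every good plan of depth $L\ge r+k$ satisfies, with $\ell=L-r$,

$$\mathbb E_j^{\sigma[\ell]}Z_t^K\ge b_1\lambda^t\qquad(j\in K,\ 0\le t\le\ell). \tag{6}$$

Apply (5) at a state $i$ that makes $\sigma$ good. The terms with $t<\ell$ contribute at most $C_1(\mu/\lambda)^r\lambda^L\le b\lambda^L/2$. Each of the other $r+1$ terms satisfies $z_t\mu^{L-t}\le G^rz_\ell$, because $z_t\le G^{t-\ell}z_\ell$ and $\mu\le G$. Therefore

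$$z_\ell\ge\frac{b\lambda^L}{2C(r+1)G^{r+1}}.$$

Lemma 2 now gives $\mathbb E_j^{\sigma[\ell]}Z_\ell^K\ge Cb_1\lambda^\ell$. By Lemma 1 and (1), the same expectation is at most $C\lambda^{\ell-t}\,\mathbb E_j^{\sigma[\ell]}Z_t^K$. This proves (6).

**Step 3: the recipe.** Put

$$H=\frac{8C_1}{b_1},\qquad A=6D+4\log G+1,\qquad R=\max\left(4,\left\lceil\frac{2A}{\log\lambda}\right\rceil\right).$$

None of these constants depends on $L_0$. Take $L_0\ge2(r+k)$ so large that, for all $L\ge L_0$ and $\ell=L-r$,

$$HC\mu^{2L}+3\le b\lambda^{2L},\qquad 4HC\mu^\ell+1\le C_1\lambda^\ell,\qquad \frac{b_1\lambda^\ell}{16}\ge\lambda^{L/2}. \tag{7}$$

Step 6 imposes one more lower bound on $L_0$. Let $\sigma_0$ be a good deterministic plan of depth $L_0$, which exists by (1). Let $N_0=\lceil e^{AL_0}\rceil$. By (4), we can choose $w\ge2L_0$ with $U_w^K(i_0)\ge N_0$.

A block of depth $L$ that starts at batch $\beta$ escapes interruption with probability

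$$\prod_{u=\beta}^{\beta+L-1}\frac{u+1}{u+2}=\frac{\beta+1}{\beta+L+1}. \tag{8}$$

This is always at least $1/(L+1)$, and it is at least $1/2$ when $L\le\beta$. An epoch with parameter $L$ lasts at least $2L$ batches. Since $w\ge2L_0$, induction shows that it starts at batch $2L$ or later. Every block after the warm-up therefore escapes interruption with probability at least $1/2$.

Uniform play gives positive probability to every finite history that is possible under some plan. So the trial draws this recipe and obtains a cohort of $N_0$ subjects, all in $K$, with a probability bounded below independently of its founding batch. We condition on this event. All later cohorts have their states in $K\cup K^+$.

Write $N$ for the size of a cohort and $X$ for the number of its members in $K$. We maintain the following invariant at the start of epoch $s$, whose parameter is $L$:

$$\sigma_s\text{ is good},\qquad N\le HX,\qquad X\ge e^{AL}. \tag{9}$$

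It holds for $s=0$. Suppose that it holds for epoch $s$.

**Step 4: the test selects a good plan.** Put $S=|\mathcal S_{2L}|\le e^{2DL}$. Let $\eta\ge1/2$ be the common probability that a test block escapes interruption. Define

$$F(\sigma)=\sum_v\mathbb E_{i_v}^\sigma Z_{2L},$$

where $v$ ranges over the cohort and $i_v$ is its state.

The score of $\sigma$ is a sum of $N$ independent variables in $[0,G^{2L}]$. Multiplied by $2S/\eta$, it has mean $F(\sigma)$ and variance at most $16S^2HXG^{4L}$. By Chebyshev's inequality and a union bound, all rescaled scores are within $X$ of their means, except with probability at most

$$\frac{16HS^3G^{4L}}{X}\le16He^{-L}.$$

Some state of $K$ is shared by at least $X/k$ members. By Proposition 3 and (1), some candidate has $F\ge X(2b\lambda^{2L}-1)$. Outside the exceptional event, the winner thus has $F\ge X(2b\lambda^{2L}-3)$.

The members in $K^+$ contribute at most $HXC\mu^{2L}$ to this sum. By (7), the $X$ members in $K$ contribute at least $Xb\lambda^{2L}$. Hence $\sigma_{s+1}$ is good.

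**Step 5: the rounds enlarge the cohort.** Except with probability at most $4/X\le4e^{-L}$, at least $X/4$ members in $K$ stay out of the test. The cohort that starts the first round then satisfies

$$N\le4HX,\qquad X\ge e^{AL}/4. \tag{10}$$

Consider any round that starts from (10). Let $X_t'$ count the members of generation $t$ that are in $K$ and belong to blocks not interrupted so far. Let $N'$ be the size of the new cohort. By (5), (6) and (8),

$$\mathbb EX_t'\ge\tfrac12b_1\lambda^tX,\qquad \mathbb EN'\le\left(C_1\lambda^\ell+4HC\mu^\ell\right)X.$$

Each of these $\ell+2$ variables has variance at most $4HXG^{2L}$. By Chebyshev's inequality, all are within $b_1X/4$ of their means, except with probability $O(Le^{-L})$. The implied constant does not depend on $L_0$. Using (7), we obtain

$$X_t'\ge\tfrac14b_1\lambda^tX\quad(0\le t\le\ell),\qquad N'\le2C_1\lambda^\ell X\le HX_\ell'. \tag{11}$$

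Also $X_\ell'\ge X$ by (7), so (10) holds for the next round.

Over the whole epoch, including the initial split, the number of cohort members in $K$ is multiplied by at least

$$\left(b_1\lambda^\ell/16\right)^R\ge\lambda^{RL/2}\ge e^{AL}.$$

Together with Step 4, this gives (9) for epoch $s+1$, whose parameter is $2L$.

**Step 6: summing over epochs.** The failure probabilities sum to $O\big(\sum_s2^sL_0e^{-2^sL_0}\big)$, which is at most $1/2$ for large $L_0$.

Suppose that no failure occurs, and that time $t$ after the warm-up falls in the $m$-th round overall. By (11), the trial holds at least $(b_1/16)^m\lambda^t$ subjects. Epoch $s\ge1$ starts at least $2^s$ batches after the warm-up, so $m\le R(1+\log_2(t+1))$. The factor $(b_1/16)^m$ is therefore bounded below by an inverse polynomial in $t+1$. During the $w$ batches of the warm-up the trial is nonempty, and adjusting $c$ covers them. ∎

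### A.6 Proof of Theorem 1 and Corollary 1

**Lemma 3.** *Fix any sequence of kernels, a set $I$ of states, and a set $\mathcal B$ of batches with $\sum_{\beta\in\mathcal B}1/(\beta+1)=\infty$. Under $\alpha^\star$, almost surely on the event that every batch contains a state of $I$, a subject with state in $I$ founds a trial at infinitely many batches of $\mathcal B$.*

*Proof.* Condition on everything up to the recruitment of batch $\beta\ge1$, before the interruptions are drawn. If some recruit has its state in $I$, its block is interrupted with probability $1/(\beta+1)$, and it then founds a trial. The conditional Borel–Cantelli lemma concludes. ∎

Part (i) and the upper bound in (ii) follow from Proposition 2. The $n$ initial trials with $\Lambda_i=\Lambda$ are independent and hold disjoint sets of subjects. By Proposition 4 and Chernoff's bound, at least $qn/2$ of them succeed, except with probability $e^{-qn/8}$. This gives (2).

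For (iii), Proposition 2 shows that $\Lambda_\infty>1$ on survival, and gives the upper bound on $\log\kappa_\beta$. Fix a possible value $\lambda>1$ of $\Lambda_\infty$, and put $I=\{i:\Lambda_i\ge\lambda\}$.

The value $\Lambda_i$ cannot increase along a line of descent. So on $\{\Lambda_\infty=\lambda\}$, every batch contains a state of $I$. By Lemma 3, trials with a founder in $I$ start at infinitely many batches. Each succeeds with conditional probability at least $q$, so by Lévy's law one of them does. Hence $\log\kappa_\beta\ge\beta\log\lambda-O(\log\beta)$.

For Corollary 1, Jensen's inequality bounds the expected utility of any algorithm by $\log\big(1+\sum_{\beta\le B}\mathbb E\kappa_\beta\big)$. Combine this with $\mathcal J_B\ge\rho_0\kappa_B$ and part (ii). ∎

### A.7 Proof of Theorem 2

Let $T$ be the shift on $\omega$. By Assumption 3(ii), the constant $p$ can be chosen independently of $\omega$. Fix $\gamma\in(1,\Gamma)$.

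**Step 1: reproducing a competitor from one founder.** Some algorithm $\alpha$, started from states $(i_1,\dots,i_m)$, has $\limsup\kappa_t^{1/t}>\gamma$ with positive probability. Put $W_t(\omega)=\mathbb E^\alpha[\kappa_t\mid\omega]$. By Markov's inequality and Borel–Cantelli, almost surely $\kappa_t\le t^2W_t$ for all large $t$. Hence $\limsup W_t^{1/t}>\gamma$ with positive probability.

Since $\Gamma>1$, some possible outcome has at least two recruits. By Assumption 3(iii), every line can reach the corresponding state in $d$ batches and then split. After enough splits, the lines can be prolonged and led to prescribed states. Together with Assumption 3(ii), this gives:

(∗) For any finite list of states and any sufficiently large $u$, generation $u$ under uniform play contains distinct members with these states. The probability of this event is bounded below uniformly in $\omega$ and in the founder.

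Fix such a $u\ge1$ for $(i_1,\dots,i_m)$. Define a plan $\zeta_t$ of depth $t$ as follows. It plays uniformly for $\min(t,u)$ batches. If $t>u$, it then chooses a uniform ordered $m$-tuple of distinct members, when one exists, and runs $\alpha$ on that tuple. All other subjects receive uniform policies. For some $\varepsilon>0$,

$$\min_i\mathbb E_i^{\zeta_t}[Z_t\mid\omega]\ge\varepsilon\,W_{t-u}(T^u\omega)\qquad(t>u). \tag{12}$$

**Step 2: obtaining a plan of finite depth.** Consider the following procedure. A subject draws $t\ge1$ with probability $1/(t(t+1))$ and runs $\zeta_t$ on its family. Each member of generation $t$ then *renews*, meaning that it starts an independent copy of the procedure.

Let $Y_L(\omega)$ be the minimum, over founder states, of the expected number of renewals in generation $L$ given $\omega$. Then

$$Y_{L+L'}(\omega)\ge Y_L(\omega)\,Y_{L'}(T^L\omega),\qquad (p/2)^L\le Y_L\le G^L.$$

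Kingman's theorem [9] states that a superadditive sequence over an ergodic shift, bounded in absolute value by a constant times $L$, converges after division by $L$ to a constant, almost surely and in mean. We apply it to $\log Y_L$. By (12),

$$Y_L(\omega)\ge\frac{\varepsilon\,W_{L-u}(T^u\omega)}{L(L+1)}\qquad(L>u),$$

so the limit exceeds $\log\gamma$. We can therefore fix $L$ such that

$$f=\log(Y_L/8)-L\log\gamma$$

has positive mean.

The first $L$ batches of the procedure form a mixture of deterministic plans. Choose a rational mixture $\sigma$ whose weights are at least half as large. Then $\mathbb E_i^\sigma[Z_L\mid\omega]\ge Y_L(\omega)/2$ for every $i$.

**Step 3: repeating the plan.** By Birkhoff's theorem for $T^L$, the averages of $f\circ T^{jL}$ converge to a limit with positive mean. This limit is positive with positive probability. So for some $M$, the event

$$\Omega_M=\Big\{\omega:\ \sum_{j<J}f(T^{jL}\omega)\ge-M\ \text{ for all }J\ge0\Big\}$$

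has positive probability.

Condition on $\omega$. Suppose that a trial starts repeating $\sigma$ at a batch $\beta_0\ge L$ with $T^{\beta_0}\omega\in\Omega_M$. Let $N_j$ be its cohort size after $j$ rounds, and put $y_j=Y_L(T^{\beta_0+jL}\omega)$.

Given the past, $N_{j+1}$ is a sum of $N_j$ independent variables in $[0,G^L]$. By (8), each has mean at least $y_j/4$. Since $y_j\ge(p/2)^L$, Chebyshev's inequality gives $N_{j+1}\ge y_jN_j/8$ except with probability $C_2/N_j$, where $C_2=64(2G/p)^{2L}$.

Until the first failure, $N_j\ge N_0e^{-M}\gamma^{jL}$. Choose $N_0$ so large that

$$\sum_{j\ge0}\frac{C_2e^M}{N_0\gamma^{jL}}\le\frac12.$$

With probability at least $1/2$, no failure then occurs. In that case the crowd between the ends of rounds $j$ and $j+1$ is at least $N_{j+1}G^{-L}$, and so $\liminf\kappa_\beta^{1/\beta}\ge\gamma$.

**Step 4: conclusion.** By (∗), choose $w\ge L$ such that every warm-up of depth at least $w$ can produce $N_0$ subjects, from any founder. By ergodicity, the set

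$$\mathcal B(\omega)=\{\beta:\ T^{\beta+w}\omega\in\Omega_M\}$$

almost surely has positive density. Given $\omega$, a trial founded at a batch of this set draws the recipe $(w,N_0,\sigma)$, completes its warm-up and succeeds in Step 3 with a probability bounded below.

Apply Lemma 3, with $I$ the set of all states, and then Lévy's law, both conditionally on $\omega$. They give $\liminf\kappa_\beta^{1/\beta}\ge\gamma$ almost surely on survival. Now let $\gamma$ increase to $\Gamma$ along a sequence. The matching upper bound holds by the definition of $\Gamma$.

Finally, fix one $\gamma$. For almost every $\omega$, some $w'\ge w$ satisfies $T^{w'}\omega\in\Omega_M$. Through the recipe $(w',N_0,\sigma)$, each initial trial survives with probability at least some $q(\omega)>0$, whatever its founder. These trials are independent given $\omega$. The probability of $\mathcal{CDM}$ is therefore at most $\mathbb E\big[(1-q(\omega))^{\kappa_0}\big]$, which is below 1 and tends to 0 as $\kappa_0\to\infty$. ∎

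### A.8 Proof of Proposition 5

(i) Take states and policies $\{1,2\}$. A subject whose policy equals its state recruits three subjects with probability $2/3$. In all other cases it recruits nobody. The recruits have independent uniform states, which the recruiter's trajectory displays. A portfolio can match every state, so $\Lambda=2$.

Let $\delta_\beta$ be the difference between the counts of the two states. For $\beta\ge1$ and given $\kappa_\beta$, it is a sum of $\kappa_\beta$ independent signs. With a common policy, the conditional mean of $\kappa_{\beta+1}$ is at most $\kappa_\beta+|\delta_\beta|$. Hence

$$\mathbb E\kappa_{\beta+1}\le\mathbb E\kappa_\beta+\sqrt{\mathbb E\kappa_\beta},$$

which gives $\mathbb E\kappa_\beta=O(\beta^2)$.

Now always play the majority state. We use a standard drift argument for growth models, as in [8]. Given $\kappa_\beta=x$, with $\beta\ge1$, the increment $\Delta$ satisfies $\mathbb E\Delta=\mathbb E|\delta_\beta|\ge\sqrt{x/3}$ and $\mathbb E\Delta^2\le3x$. The probability that $\Delta<-x/2$ is exponentially small in $x$. Therefore

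$$\mathbb E\frac1{1+x+\Delta}-\frac1{1+x}=\frac1{(1+x)^2}\left(-\mathbb E\Delta+\mathbb E\frac{\Delta^2}{1+x+\Delta}\right)$$

is negative for all $x$ above some $x_0$, because the last expectation is bounded. By optional stopping, a crowd of size $x>x_0$ ever falls to $x_0$ or below with probability at most $(1+x_0)/(1+x)<1$.

(ii) Start all subjects in state 1, and draw secret policies $\pi_1,\dots,\pi_{k-1}$ independently and uniformly. State $i<k$ recruits one subject of state $i+1$ under $\pi_i$, and nobody otherwise. State $k$ always recruits two subjects of state $k$, so $\Lambda=2$.

All subjects face each secret in the same batch, before any observation depends on it. The expected size of batch $k-1$ is thus $\kappa_0|\Pi|^{1-k}$. For some choice of the secrets, this bounds the survival probability.

(iii) Take states $1,2,\dots$ and three policies, with an independent uniform secret $\pi_i$ for every state. Start all subjects in state 1. State $i$ recruits two subjects of state $i+1$ under $\pi_i$, and nobody otherwise. Then $\Lambda=2$, while every algorithm has $\mathbb E\kappa_\beta=\kappa_0(2/3)^\beta$ on average over the secrets. For almost every sequence of secrets, it therefore enters $\mathcal{CDM}$ almost surely. ∎
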